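# Adaptive stratified sampling for discontinuous models with a limited number of batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Expensive simulations are often run in a few parallel batches, and their output may jump across an unknown surface in parameter space. In dimension $n$, the variance bounds of Pettersson and Krumscheid for $N$ stratified samples are at best of order $N^{-1-2/n}$. For a discontinuous model they reach this order only if the stratum variances are known. We remove that requirement and determine, for every $k$, the best order attainable with $k$ batches. For piecewise constant models and $n\ge3$ it is $N^{-\gamma_k}$, where
$$\gamma_k=(n+1)\,\frac{(n-1)^k-1}{(n-1)^{k+1}-1}.$$
Already $\gamma_2>1+2/n$. In the plane, the order is $N^{-2}\log^2N$ for two batches and $N^{-2}$ for three or more. An unbiased estimator with cubic strata attains these orders, and matching lower bounds hold for all randomized methods. Piecewise Lipschitz models and fractal discontinuities are also treated.

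## 1 Introduction

Models of shocks, fronts and mechanical failure depend discontinuously on their uncertain parameters. Monte Carlo sampling tolerates this, but its variance decays only like $N^{-1}$. Stratified sampling can do better if its samples are concentrated near the discontinuity, whose location has to be learned from earlier samples. Every update of the design must wait for a batch of simulations to finish. Both the number of samples and the number of batches therefore matter.

Pettersson and Krumscheid [11] proposed an iterative stratification method with a hybrid of proportional and optimal allocation. Their main variance estimate [11, Lemma 3] concerns a fixed uniform grid, and its optimal allocation uses the true stratum variances. It gives the order $N^{-1-2/n}$ for differentiable models, and the same order for piecewise constant models with a jump across a hypersurface. Their adaptive estimator need not be unbiased, and its variance is studied numerically.

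Here we keep their way of measuring the discontinuity, which is to count the grid cells that meet it. We do not assume that it is smooth or connected, or that the regions it bounds are thick. Every evaluation is charged to the budget. For piecewise constant models and $n\ge3$, a single pilot batch improves on the rate of [11], and each further batch improves the exponent again. No method can do better with the same number of batches.

For Lipschitz functions the order $N^{-1-2/n}$ is attained by Haber's estimator [7] and is optimal by Bakhvalov [1]. He and Owen [8] obtained $N^{-1-1/n}$ without adaptation for discontinuities of finite Minkowski content. They also considered oversampling the boundary strata when these are known. Pilot-based stratifications were analyzed by Carpentier and Munos [3] for differentiable functions, and by Chopin, Wang and Gerber [5] for a class of monotone Lipschitz functions.

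Fast sequential methods exist under additional structure, such as access to a Lipschitz level function [2] or convexity [6]. In one dimension, Plaskota and Wasilkowski [12] showed that several singularities destroy the worst-case rates available for one. Closest in design to our method is the preview-and-refine procedure of Castro, Willett and Nowak [4], which treats noisy regression with a regularity condition on the boundary. Trade-offs between batches and rates are familiar from bandit problems [10]. To our knowledge, the trade-off for discontinuous integrands has not been determined before.

Section 2 gives the setting and the main theorem. Section 3 describes and analyzes the adaptive stratification. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Stratified sampling in batches

### 2.1 Basic definitions

Let $n\ge2$, let $Y$ be uniform on $\mathfrak U=[0,1)^n$, and let $Q=f(Y)$. A *cube* is a half-open dyadic subcube of $\mathfrak U$. It has *level* $j$ if its side is $2^{-j}$, and $\mathcal D_j$ is the set of cubes of level $j$. For a cube $S$, let $p_S$ be its volume and $\sigma_S^2=\mathbb V(Q\mid Y\in S)$. Logarithms are to base 2, and $y_+=\max(y,0)$.

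Fix a real number $d\in[n-1,n)$ and constants $A\ge(n+3)2^n$ and $L\ge0$. Put $\tau_j=L2^{-j}$. The class $\mathcal F$ consists of the Borel functions $f:\mathfrak U\to[0,1]$ for which there is a set $\Gamma$ such that, for all $j\ge0$:

* **(F1)** the set $\mathcal T_j$ of cubes of level $j$ that meet $\Gamma$ has at most $A2^{dj}$ elements;
* **(F2)** $\sup_Sf-\inf_Sf\le\tau_j$ for every $S\in\mathcal D_j\setminus\mathcal T_j$.

Hypersurfaces correspond to $d=n-1$, and piecewise constant models to $L=0$. The choice $\Gamma=\emptyset$ covers Lipschitz models. Other bounded ranges follow by scaling.

A *$k$-batch method* evaluates $f$ on $k$ successive finite lists of points. Each list, including its length, is a measurable function of internal randomness and the values from earlier lists. The output $\hat Q$ is any measurable function of the randomness and all the values. The case $k=\infty$ allows fully sequential sampling. Define
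$$\mathcal E_k(N)=\inf\ \sup_{f\in\mathcal F}\ \mathbb E\big(\hat Q-\mathbb E(Q)\big)^2,$$
where the infimum is over the $k$-batch methods that use at most $N$ evaluations for every $f\in\mathcal F$.

### 2.2 Variance reduction for fixed $N$ and $k$

Let $c=n-d\in(0,1]$ and $\phi=c/d\in(0,1]$. Set $u_0=0$ and
$$u_k=1+\phi+\dots+\phi^{k-1},\qquad \gamma_k=(1+2\phi)\frac{u_k}{u_{k+1}},\qquad\gamma_\infty=1+2\phi .$$
Since $u_{k+1}=1+\phi u_k=u_k+\phi^k$, the exponents increase to $\gamma_\infty$, and
$$2-\gamma_k=\frac{2-u_k}{u_{k+1}},\qquad \gamma_\infty-\gamma_k=(1+2\phi)\frac{\phi^k}{u_{k+1}}.\tag{1}$$
Finally, let
$$R_k(N)=L^2N^{-1-2/n}+\begin{cases}N^{-\min(\gamma_k,2)},&\gamma_k\ne2,\\ N^{-2}(\log N)^{\min(k,3)},&\gamma_k=2.\end{cases}$$

**Theorem 1.** *Let $N\ge2$ and $1\le k\le\infty$.*

*(i) There is an unbiased $k$-batch stratified sampling estimator with cubic strata that, for every $f\in\mathcal F$, uses at most $N$ evaluations and satisfies $\mathbb V(\hat Q)\le C_1R_k(N)$.*

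*(ii) If $d=n-1$ or $\gamma_k\ne2$, then $\mathcal E_k(N)\ge C_2R_k(N)$. In the remaining cases, which require $n=2$ and $d>1$, this holds with the logarithmic factor omitted.*

*The positive constants depend only on $n,d,A,L$, except that $C_1$ may also depend on $k$ when $\phi=1/2$.*

We write $\lesssim$ and $\gtrsim$ for inequalities up to such constants.

For comparison, consider a uniform grid $\mathcal S$ and a piecewise constant model whose jump, of height $\delta$, meets a fraction $\eta$ of the strata. With hybrid parameter $\alpha$, Lemma 3 of [11] bounds the variance by
$$\frac{\delta^2}{4N}\min\Big\{\frac{\eta}{1-\alpha},\frac{\eta^2}{\alpha}\Big\}.$$
Each stratum needs a sample, so $|\mathcal S|\le N$. Under (F1), the resulting order is $N^{-1-c/n}$ for $\alpha=0$. For $\alpha>0$, which requires the true variances, it is $N^{-1-2c/n}$. Now
$$2-\Big(1+\frac{2c}n\Big)=\frac{1-\phi}{1+\phi},\qquad 2-\gamma_2=\frac{1-\phi}{1+\phi+\phi^2}.$$
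Two batches thus give a strictly better exponent, except when $n=2$ and $d=1$. In that case the known-variance rate requires exactly three batches and cannot be improved. The table lists the orders for $d=n-1$ and $L=0$.

| $n$ | [11], variances known | $k=1$ | $k=2$ | $k=3$ | $k=\infty$ |
|---|---|---|---|---|---|
| 2 | $N^{-2}$ | $N^{-3/2}$ | $N^{-2}\log^2N$ | $N^{-2}$ | $N^{-2}$ |
| 3 | $N^{-5/3}$ | $N^{-4/3}$ | $N^{-12/7}$ | $N^{-28/15}$ | $N^{-2}\log^3N$ |
| 4 | $N^{-3/2}$ | $N^{-5/4}$ | $N^{-20/13}$ | $N^{-13/8}$ | $N^{-5/3}$ |

For $L>0$ and $d=n-1$, the theorem extends the rate $N^{-1-2/n}$ from differentiable models to piecewise Lipschitz ones. This takes two batches if $n\ge3$ and three if $n=2$.

## 3 Adaptive stratification

The method marks the cubes in which a jump has been observed. The next batch samples around these cubes at all scales at once. A missed part of $\Gamma$ is then still sampled at the rate of its smallest marked ancestor.

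### 3.1 Stratification algorithm

The parameters are $L$, a number $M\ge2$, and nondecreasing *sampling rates* $\lambda_1,\dots,\lambda_k:\mathbb R\to(0,\infty)$ with
$$\lambda_1\equiv M,\qquad\lambda_k\ge M,\qquad\lambda_i(y+1)\le2^n\lambda_i(y).\tag{2}$$

**Algorithm 1.** Initially only $\mathfrak U$ is marked. For $i=1,\dots,k$:

1. For a cube $T$, let $j(T)$ be the level of the smallest marked cube containing $T$, possibly $T$ itself. Starting from $\mathfrak U$, recursively split $T$ into its $2^n$ children whenever $p_T>1/\lambda_i(j(T))$. The leaves form the stratification $\mathcal S_i$.
2. Evaluate $f$ at one independent uniform point $Y_T^{(i)}$ in each $T\in\mathcal S_i$.
3. If $i<k$, update the marks. Whenever a cube of level $j$ contains two evaluated points whose values differ by more than $\tau_j$, mark it and all its ancestors.

Output $\hat Q=\sum_{T\in\mathcal S_k}p_Tf(Y_T^{(k)})$.

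Let $\mathcal M_i$ be the finite set of marked cubes after batch $i$, with $\mathcal M_0=\{\mathfrak U\}$. Conditioning on the first $k-1$ batches shows that $\hat Q$ is unbiased and that
$$\mathbb V(\hat Q)=\mathbb E\sum_{T\in\mathcal S_k}p_T^2\sigma_T^2.\tag{3}$$
In the rest of this section, $f\in\mathcal F$.

**Lemma 2.** *(a) Batch $i$ has at most $1+2^{n+1}A\sum_{j\ge0}2^{-cj}\lambda_i(j)$ points.*

*(b) If $S\in\mathcal M_{i-1}$ has level $j$ and $\lambda_i(j)>2^{nj}$, then $S$ is split in batch $i$, and all strata inside it have volume at most $1/\lambda_i(j)$.*

*Proof.* By (F2), every marked cube other than $\mathfrak U$ meets $\Gamma$. Hence at most $A2^{dj}$ cubes of level $j$ are marked. Each contains at most $2\cdot2^{-nj}\lambda_i(j)$ cubes of volume greater than $1/\lambda_i(j)$. Summing over $j$ bounds the number of splits, and each split adds fewer than $2^n$ strata. This proves (a).

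By (2), the sequence $2^{-nl}\lambda_i(l)$, $l=0,1,\dots$, is nonincreasing. So $S$ and its ancestors, all of which are marked, are split. A stratum $T\subset S$ has $j(T)\ge j$, which gives (b). ∎

### 3.2 Variability that escapes detection

For an integer $a\ge0$ and a cube $S$, define
$$m_a(S)=\inf_{z\in\mathbb R}\operatorname{vol}\{x\in S:|f(x)-z|>\tau_a\}.$$
For an indicator function with $L=0$, this is the volume of the minority value in $S$. Clearly $m_a(S)\le p_S$. The function $m_a$ is superadditive: $\sum_lm_a(S_l)\le m_a(S)$ for disjoint cubes $S_l\subset S$. By (F2), it vanishes on $\mathcal D_j\setminus\mathcal T_j$ for $j\ge a$.

Fix $a$. For $j\ge a$, the expected undetected mass at level $j$ after batch $i$ is
$$\mu_i(j)=\mathbb E\sum_{S\in\mathcal D_j\setminus\mathcal M_i}m_a(S).$$
It is nonincreasing in $i$.

**Lemma 3.** *Let $1\le i<k$. Then $\mu_i(a)\le A2^{da}/M$. Moreover, for any real numbers $y_0=0,y_1,\dots,y_i$ and any integer $j$ with $a\le j\le y_i$,*
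$$\mu_i(j)\le\frac{A2^{da}}M+2^nA\sum_{l=1}^i\frac{2^{dy_l}}{\lambda_l(y_{l-1})}.\tag{4}$$

*Proof.* Let $S$ have level $j\ge a$, let $S'\supseteq S$ have level $j'$, and put $\lambda=\lambda_i(j')$. We first show that on the event $S'\in\mathcal M_{i-1}$,
$$m_a(S)\,\mathbb P(S\notin\mathcal M_i\mid\text{batches }1,\dots,i-1)\le1/\lambda.\tag{5}$$
This is clear if $p_S\le1/\lambda$. Otherwise, Lemma 2(b) applied to $S'$ shows that $S$ is a union of strata of volume at most $1/\lambda$.

Condition on the value $z$ observed in one of these strata. Outside that stratum, the set $E=\{x\in S:|f(x)-z|>\tau_a\}$ has volume at least $m_a(S)-1/\lambda$. The points of the other strata $T$ fall in $E$ independently, with probabilities at least $\lambda\operatorname{vol}(E\cap T)$. Any such point marks $S$, because $\tau_a\ge\tau_j$. The probability in (5) is therefore at most $e^{1-\lambda m_a(S)}$, and (5) follows from $xe^{1-x}\le1$.

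Taking $i=1$ and $S'=\mathfrak U$, and summing over $S\in\mathcal T_j$, gives $\mu_1(j)\le A2^{dj}/M$. This proves the first assertion, and also (4) for $i=1$.

Now let $i\ge2$ and $a\le j'\le j$. Sort the cubes of level $j$ according to whether their ancestor of level $j'$ belongs to $\mathcal M_{i-1}$. Use (5) if it does and superadditivity if it does not. This gives
$$\mu_i(j)\le\mu_{i-1}(j')+\frac{A2^{dj}}{\lambda_i(j')}.\tag{6}$$

We prove (4) by induction on $i$. If $j\le y_{i-1}$, use $\mu_i(j)\le\mu_{i-1}(j)$ and the induction hypothesis. Otherwise apply (6) with $j'=\max(a,\lfloor y_{i-1}\rfloor)$. By (2), $\lambda_i(j')\ge2^{-n}\lambda_i(y_{i-1})$. The term $\mu_{i-1}(j')$ is bounded by the first assertion if $j'=a$, and by the induction hypothesis if $j'>a$. ∎

The levels $y_l$ enter only the analysis, so we may optimize over them. For $k\ge2$, put
$$B(j)=\inf\Big\{\sum_{i=1}^{k-1}\frac{2^{dy_i}}{\lambda_i(y_{i-1})}:\ y_0=0,\ y_1,\dots,y_{k-1}\in\mathbb R,\ y_{k-1}\ge j\Big\}.$$

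### 3.3 Variance of the estimator

**Lemma 4.** *Let $t\ge0$ be an integer with $\lambda_k(t)>2^{nt}$, where $t=0$ if $k=1$. Put $\theta=1+M\sum_{j=0}^{t-1}1/\lambda_k(j)$. Then $\theta\le4+\log M$, and*
$$\mathbb V(\hat Q)\lesssim\lambda_k(t)^{-1-c/n}+\sum_{j=1}^t\frac{B(j)}{\lambda_k(j)}+\frac\theta{M^2}+L^2M^{-1-2/n},\tag{7}$$
*with a constant depending only on $n,d,A,L$.*

*Proof.* Write $\lambda=\lambda_k$ and $a_0=\lceil n^{-1}\log M\rceil$. For $j\le t$ we have $\lambda(j)\ge M$ and $\lambda(j)>2^{nj}$. Hence $\theta\le1+a_0+4/3\le4+\log M$.

Below, marks refer to $\mathcal M_{k-1}$. Every $T\in\mathcal S_k$ satisfies $p_T\le1/\lambda(j(T))\le1/M$, so its level is at least $a_0$.

First consider the strata with $j(T)\ge t$. Those that miss $\Gamma$ contribute at most $L^2M^{-1-2/n}$ to (3). The others lie in cubes of $\mathcal T_\ell$, where $\ell=\lceil n^{-1}\log\lambda(t)\rceil$. They contribute at most $A2^{-c\ell}/\lambda(t)\le A\lambda(t)^{-1-c/n}$. This completes the proof if $t=0$.

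Next let $j(T)<t$. Take $X,X'$ independent and uniform on $T$, and put $\Delta=|f(X)-f(X')|$. Then
$$\sigma_T^2=\tfrac12\mathbb E\Delta^2,\qquad\mathbb P(\Delta>2\tau_a)\le2m_a(T)/p_T.$$
Let $w_0=1$ and $w_a=4\tau_{a-1}^2$ for $a\ge1$. Considering the least $a\le a_0$ with $\Delta>2\tau_a$, if there is one, gives $\Delta^2\le4\tau_{a_0}^2+\sum_{a=0}^{a_0}w_a\mathbf 1\{\Delta>2\tau_a\}$. These strata therefore contribute at most
$$2L^2M^{-1-2/n}+\sum_{a=0}^{a_0}w_aW_a,\qquad\text{where } W_a=\mathbb E\sum_{T:\,j(T)<t}p_T\,m_a(T).$$

Fix $a\le a_0$. A stratum with $j(T)<a$ lies in an unmarked cube of level $a$. By Lemma 2(b), a stratum with $j(T)=j-1$, where $a<j\le t$, lies in an unmarked cube of level $j$. Superadditivity, Lemma 3 and (2) give
$$W_a\le\frac{\mu_{k-1}(a)}M+\sum_{j=a+1}^t\frac{\mu_{k-1}(j)}{\lambda(j-1)}\le\frac{A2^{da}\theta}{M^2}+4^nA\sum_{j=1}^t\frac{B(j)}{\lambda(j)}.$$
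We have $\sum_aw_a\le1+6L^2$ and
$$\theta\sum_{a=0}^{a_0}w_a2^{da}=\theta+16L^2\theta\sum_{a=1}^{a_0}2^{(d-2)a}.$$
If $d<2$, the last sum is bounded. If $d\ge2$, its product with $\theta$ is $\lesssim(\log M)^2M^{(d-2)/n}\lesssim M^{1-2/n}$. In both cases (7) follows. ∎

### 3.4 Setting the sampling rates

*Proof of Theorem 1(i).* Let $M=2^\nu$ with $\nu$ a sufficiently large integer. We construct rates for which the cost is $\lesssim M$ and the variance is $\lesssim R_k(M)$. The theorem then follows by taking the largest such $M$ whose cost bound is at most $N$. Bounded $N$ is covered by plain Monte Carlo sampling.

For $k=1$, use (7) with $t=0$. For $k\ge2$ we specify functions $\tilde\lambda_i$ with $\tilde\lambda_1(0)\le M$, and set
$$\lambda_1=M,\qquad\lambda_i=\tilde\lambda_i\quad(1<i<k),\qquad\lambda_k=\max(M,\tilde\lambda_k).$$
The floor $M$ plays the role of the proportional part in the hybrid rule of [11]. Upper bounds on $B(j)$ may be computed with $\tilde\lambda_i$ in place of $\lambda_i$. For $b>0$, write
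$$\rho=\rho(b)=\sum_{l=1}^{k-1}(b/d)^l.$$
By (1), $\rho(c)-1=u_k-2$ has the sign of $\gamma_k-2$.

**Case 1: $\gamma_k<2$.** If $\phi<1/2$, we may assume $k\le\lceil\log\nu/\log(1/\phi)\rceil$. Indeed, by (1), larger $k$, including $k=\infty$, changes $M^{-\gamma_k}$ by a factor of at most 4.

Choose $b>c$ with $\rho<1$, so that $b<d<n$. If $\phi<1/2$, take $b\in(c,d/2)$ independent of $k$. All constants below are then uniform in $k$.

Let $\xi=\nu/u_{k+1}$ and $s_i=\xi u_i/d$. Then
$$ds_i=\xi+cs_{i-1},\qquad\nu=\xi+cs_k,\qquad\nu+cs_{k-1}=ns_k,\qquad M^{-\gamma_k}=2^{-(n+c)s_k}.$$
Define
$$\log\tilde\lambda_i(y)=\nu-(k-i)+cs_{i-1}-b(s_{i-1}-y)_+.$$
Since $b>c$, we have $\sum_j2^{-cj}\tilde\lambda_i(j)\lesssim2^{-(k-i)}M$. By Lemma 2(a), the total cost is $\lesssim M$.

For $z\ge0$, define $\Delta_0=0$ and $d\Delta_i=z+2(k-i)+b\Delta_{i-1}$, and put $y_i=s_i-\Delta_i$. Substitution gives
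$$\frac{2^{dy_i}}{\tilde\lambda_i(y_{i-1})}=2^{-cs_k-z-(k-i)},\qquad\Delta_{k-1}=\frac{\rho z}b+\kappa,\qquad\kappa=\frac2b\sum_{l=1}^{k-1}l(b/d)^l\lesssim1.$$
Let $r=s_{k-1}-\kappa$ and $t=\max(0,\lfloor r\rfloor)$. For $1\le j\le t$, the choice $z=b(r-j)/\rho$ gives $y_{k-1}=j$. Thus
$$B(j)\le2^{-cs_k-b(r-j)/\rho},\qquad\lambda_k(j)\ge2^{ns_k-b\kappa-b(r-j)}.$$
As $\rho<1$, summing a geometric series shows that the sum in (7) is $\lesssim2^{-(n+c)s_k}=M^{-\gamma_k}$.

Next, $0\le s_{k-1}-t\le\kappa+1$ and $\lambda_k(t)\ge2^{ns_k-b(s_{k-1}-t)}$. This exceeds $2^{nt}$, because $s_k>s_{k-1}$ and $b<n$. It also makes the first term of (7) $\lesssim M^{-\gamma_k}$. Finally, $\theta M^{-2}\lesssim M^{-\gamma_k}$ because $\gamma_k<2$.

**Case 2: $\gamma_k>2$.** It suffices to treat the least such $k$. Choose $0<b<c$ with $\rho>1$, which forces $b>d/2$. Let $\tilde\lambda_i(y)=M2^{by_+}$. The cost is $\lesssim M$, and $\theta\lesssim1$.

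Let $t$ be the largest integer with $2^{(n-b)t}<M$. Then $\lambda_k(t)>2^{nt}$, and the first term of (7) is $\lesssim M^{-(2n-d)/(n-b)}\le M^{-2}$. The recursion $dy_i=bj/\rho+by_{i-1}$ ends at $y_{k-1}=j$ and gives $B(j)\le k2^{bj/\rho}/M$. Since $\rho>1$, the sum in (7) is $\lesssim M^{-2}$.

**Case 3: $\gamma_k=2$.** Here $\phi\ge1/2$. If $k=\infty$, then $\phi=1/2$, and we use only $k=\lceil\log\nu\rceil+1$ batches. In either situation $1-1/\nu\le\phi u_{k-1}\le1$. Let
$$\tilde\lambda_i(y)=M\nu^{-1}2^{c\min(y,2\nu)-(k-i)}.$$
The cost is again $\lesssim M$. Let $t$ be the largest integer with $2^{dt}<M/\nu$. Then $t<\nu$ and $\lambda_k(t)>2^{nt}$. The first term of (7) is $\lesssim(\nu/M)^{1+2\phi}\le\nu^2M^{-2}$, and $\theta\lesssim\nu$.

If $k=2$, then $c=d$ and $B(j)=2^{cj}/M$. The sum in (7) is then at most $\nu^2M^{-2}$.

Otherwise, for $1\le j\le t$, set
$$\kappa=2\sum_{l=1}^{k-1}l\phi^{l-1}\lesssim1,\qquad z=\frac{dj+\kappa}{u_{k-1}}\le cj+2+2\kappa,\qquad dy_i=z-2(k-i)+cy_{i-1}.$$
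Then $y_{k-1}=j$, and $y_i\le j+\kappa\le2\nu$ for all $i<k$. Hence $2^{dy_i}/\tilde\lambda_i(y_{i-1})=\nu2^{z-(k-i)}/M$, and $B(j)\lesssim\nu2^{cj}/M$. The sum in (7) is $\lesssim\nu^3M^{-2}$. ∎

### 3.5 Computational aspects

The marking test needs only the largest and smallest observed value in each cube. The proofs use the test only at levels up to $\max(t,a_0)\le\log M$, so it can be omitted on finer cubes. For fixed $n$, a batch then takes $O(N\log N)$ operations on a dyadic tree, besides the evaluations. The constant $A$ is used only to convert the budget $N$ into $M$.

## 4 Lower bounds for arbitrary sampling methods

### 4.1 Unvisited cubes

Following Bakhvalov [1], we average the error over a random function in $\mathcal F$. We may then fix the internal randomness and treat the method as deterministic.

Let $\mathcal P$ be a random finite family of disjoint cubes, called *particles*. Put $f=\sum_{D\in\mathcal P}\varepsilon_D\mathbf 1_D$, where, given $\mathcal P$, the $\varepsilon_D\in\{0,1\}$ are independent fair bits. We require:

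* **(P1)** for every $j$, the particles of level at least $j$ are covered by at most $3\cdot2^{dj}$ cubes of level $j$;
* **(P2)** $\sum_{D\in\mathcal P}\operatorname{side}(D)^d\le1$.

A particle is *visited* if it contains an evaluation point.

**Lemma 5.** *Under (P1) and (P2), $f\in\mathcal F$ for all values of the bits. Every method has average squared error at least $\frac14\mathbb E\sum_{D\text{ not visited}}p_D^2$.*

*Proof.* Take $\Gamma=\bigcup_D\partial D$. Then $f$ is constant on every cube that misses $\Gamma$. By (P1), the boundaries of the particles of level at least $j$ meet at most $3\cdot2^n2^{dj}$ cubes of level $j$. The boundary of a particle of level $l<j$ meets at most $2n(2^{j-l}+1)^{n-1}\le n2^n2^{d(j-l)}$ such cubes. With (P2), this gives $|\mathcal T_j|\le(n+3)2^n2^{dj}$.

Changing the bits of unvisited particles does not change the run. Given $\mathcal P$, the run and the visited bits, the remaining bits are therefore independent and fair. The conditional variance of $\int f$ is $\frac14\sum_{D\text{ not visited}}p_D^2$, and this bounds the conditional squared error from below. ∎

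Let $l$ be the least integer with $2^{nl}\ge2N$, and take one particle uniformly distributed in $\mathcal D_l$. With probability at least $1/2$, the run on the zero function misses it, and then so does the actual run. Hence
$$\mathcal E_\infty(N)\gtrsim N^{-2}.\tag{8}$$

The conditional variance argument also applies to $\mathcal P=\mathcal D_l$ with $\mathbf 1_D$ replaced by $\min(L,1)\operatorname{dist}_\infty(\cdot,\mathbb R^n\setminus D)$, and $p_D$ by the integral of this function. These sums belong to $\mathcal F$ with $\Gamma=\emptyset$, and at least half of the particles are unvisited. This gives Bakhvalov's bound
$$\mathcal E_\infty(N)\gtrsim L^2N^{-1-2/n}.\tag{9}$$

### 4.2 A limited number of batches

We now hide the particles in a random Cantor set, of which each batch can uncover only a limited range of scales. The argument is in the spirit of round elimination in communication complexity [9].

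Let $\mathcal K_0=\{\mathfrak U\}$. Independently, each cube of $\mathcal K_{j-1}$ passes to $\mathcal K_j$ a uniformly chosen set of $2^{n-\lceil cj\rceil+\lceil c(j-1)\rceil}$ of its children. Thus $2^{dj-1}<|\mathcal K_j|\le2^{dj}$, and $\mathcal P=\mathcal K_J$ satisfies (P1) and (P2) for every $J$.

If $J$ is the least integer with $2^{dJ}\ge4N$, at least half of the particles are unvisited. Lemma 5 gives
$$\mathcal E_\infty(N)\gtrsim N^{-(n+c)/d}=N^{-\gamma_\infty}.\tag{10}$$

**Lemma 6.** *Let $0=j_0\le j_1\le\dots\le j_k=J$ be integers, and put $\eta_i=4N2^{cj_{i-1}-dj_i-cJ}$. If $\sum_{i=1}^k\sqrt{\eta_i}\le1/4$, then $\mathcal E_k(N)\ge2^{-(n+c)J}/16$.*

*Proof.* Take $\mathcal P=\mathcal K_J$. Choose a particle $D$ uniformly, and let $S_i$ be its ancestor of level $j_i$. Given the tree and the bits, $S_i$ is uniform in $\mathcal K_{j_i}$.

Let $E_i$ be the event that batch $i$ visits a particle inside $S_i$, and put $G_i=\bigcap_{l<i}E_l^c$. If no $E_i$ occurs, then $D$ is unvisited. Let $Z_i$ be the number of points of batch $i$ in $S_{i-1}$. Then $\mathbb EZ_i\le2N2^{-dj_{i-1}}$.

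Fix $i$, and let $f'\in\mathcal F$ be obtained by setting $f$ to zero on $S_{i-1}$. On $G_i$, no earlier batch visits a particle inside $S_{i-1}$. The runs on $f$ and $f'$ then use the same points in batch $i$.

Condition on $S_{i-1}$ and $f'$. This fixes batch $i$ of the run on $f'$. The subtree below $S_{i-1}$ retains its original law, and $S_i$ is uniform among its cubes of level $j_i$. By symmetry, every point of $S_{i-1}$ has the same probability of lying in a particle inside $S_i$. This probability is the volume fraction
$$\pi_i=\frac{|\mathcal K_J|\,2^{-nJ}}{|\mathcal K_{j_i}|\,2^{-nj_{i-1}}}\le2^{1-cJ-dj_i+nj_{i-1}}.$$

Let $\zeta>0$. On $E_i\cap G_i\cap\{Z_i\le\zeta\}$, batch $i$ of the run on $f'$ has at most $\zeta$ points in $S_{i-1}$, and one of them lies in a particle inside $S_i$. Markov's inequality and a union bound give
$$\mathbb P(E_i\cap G_i)\le\frac{\mathbb EZ_i}\zeta+\zeta\pi_i.$$
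Since $\pi_i\mathbb EZ_i\le\eta_i$, the choice $\zeta=\sqrt{\eta_i}/\pi_i$ bounds this by $2\sqrt{\eta_i}$. So $D$ is unvisited with probability at least $1/2$. By Lemma 5, the error is at least $\frac18|\mathcal K_J|2^{-2nJ}\ge2^{-(n+c)J}/16$. ∎

**Lemma 7.** *If $k<\infty$ and $\gamma_k\le2$, then $\mathcal E_k(N)\gtrsim N^{-\gamma_k}$, uniformly in $k$.*

*Proof.* Put
$$\nu=\log N,\qquad\kappa=\sum_{l=0}^{k-1}(2l+9)\phi^l,\qquad J=\Big\lceil\frac{\nu u_k+\kappa}{du_{k+1}}\Big\rceil,\qquad g=\nu-dJ.$$
Either $\phi<1$ or $k\le2$, so $\kappa$ is bounded independently of $k$. Hence $2^{-(n+c)J}\gtrsim N^{-\gamma_k}$. If $g<0$, then $N^{-\gamma_\infty}\ge2^{-(n+c)J}$, and (10) proves the claim.

Suppose that $g\ge0$. Define integers $h_0\ge\dots\ge h_k=0$ backwards by
$$h_{i-1}=\big\lceil(dh_i+g+2(k-i)+8)/c\big\rceil.$$
Then $\phi\,dh_{i-1}\le dh_i+g+2(k-i)+9$. Multiplying by $\phi^{k-i}$ and summing over $i$ gives
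$$\phi^kdh_0\le gu_k+\kappa\le\phi^kdJ,$$
where the last inequality follows from the definition of $J$. Thus $h_0\le J$.

Set $j_0=0$ and $j_i=J-h_i$ for $i\ge1$. Since $j_{i-1}\le J-h_{i-1}$ for all $i\ge1$,
$$\log\eta_i\le2+g+dh_i-ch_{i-1}\le-2(k-i+3).$$
So $\sum_i\sqrt{\eta_i}\le1/4$, and Lemma 6 applies. ∎

### 4.3 The logarithmic factors

**Lemma 8.** *Let $d=n-1$. If $n=2$, then $\mathcal E_2(N)\gtrsim N^{-2}\log^2N$. If $n=3$, then $\mathcal E_\infty(N)\gtrsim N^{-2}\log^3N$.*

*Proof.* By (8), we may assume that $N$ is large. Let $K=\lfloor\frac1{10}\log N\rfloor$, and draw $H$ uniformly from $[0,1)$. For $K<j\le2K$, let $I_j$ be the sibling of the dyadic interval of level $j$ that contains $H$. The slabs $[0,1)^d\times I_j$ are disjoint. Slab $j$ consists of $2^{dj}$ cubes of level $j$, called *hosts*.

Let $v_j$ be the largest power of $2^{-n}$ not exceeding $K2^{-j}/(64N)$. In each host of slab $j$, choose independently and uniformly a subcube, called its *site*. For $n=3$, the site has volume $v_j$. For $n=2$, it has area $w$, the largest power of $1/4$ not exceeding $1/(8N)$; note that $w\ge v_j$. The particles are all the cubes of volume $v_j$ in these sites.

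We check (P1) and (P2). The slabs with $j\ge l$ are covered by $2\cdot2^{dl}$ cubes of level $l$. The other slabs contain at most $2^{dl}$ sites. This proves (P1) for $n=3$, and for $n=2$ when $2^l\le w^{-1/2}$. In both dimensions there are $O(N^{2/5})$ particles, each of side at most $N^{-1/n}$. For large $N$, this gives the remaining case of (P1), and also (P2).

Choose uniformly a level $j\in(K,2K]$, then a host $S$ in slab $j$, then a particle $D\subset S$. Let $Z$ be the number of evaluation points in $S$. The hosts are disjoint, so $\mathbb E(2^{dj}Z)\le N/K$. With $\zeta=8N2^{-dj}/K$, we obtain $\mathbb P(Z>\zeta)\le1/8$.

Let $f'$ be $f$ set to zero on $S$. Let $F$ be the event that $D$ contains one of the first $\lfloor\zeta\rfloor$ points that the run on $f'$ places in $S$. Given $(j,S,f')$, the particle $D$ is uniform among the subcubes of $S$ of volume $v_j$. Since $\zeta v_j2^{nj}\le1/8$, we have $\mathbb P(F)\le1/8$.

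For $n=3$, the runs on $f$ and $f'$ use the same points up to and including the first visit to $D$. So a visit to $D$ implies $Z>\zeta$ or $F$.

For $n=2$, the site of $S$ is uniform among all squares of area $w$. The first batch therefore misses it with probability at least $7/8$. In that event the two runs use the same points in both batches, and again a visit to $D$ implies $Z>\zeta$ or $F$.

In either dimension, $D$ is unvisited with probability at least $5/8$. Let $P_j$ be the number of particles in slab $j$. Lemma 5 bounds the error below by $\frac5{32}K\min_jP_jv_j^2$. Finally,
$$P_jv_j^2=2^jwv_j\gtrsim KN^{-2}\quad(n=2),\qquad P_jv_j^2=4^jv_j^2\gtrsim K^2N^{-2}\quad(n=3).\qquad∎$$

*Proof of Theorem 1(ii).* Since $\mathcal E_k\ge\mathcal E_\infty$, the bounds (8)–(10) and Lemma 7 give the claim without the logarithmic factor. For $d=n-1$, the equality $\gamma_k=2$ holds only for $(n,k)=(2,2)$ and $(3,\infty)$, and Lemma 8 covers both. For $d>n-1$, it requires $1/2\le\phi<1/(n-1)$, hence $n=2$. ∎

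**Corollary 9.** *Let $d=n-1$ and $L=0$. The number of batches necessary and sufficient to attain the order of $\mathcal E_\infty(N)$ is three if $n=2$, and $(1+o(1))\log\log N/\log(n-1)$ if $n\ge3$.*

*Proof.* The planar case is contained in Theorem 1. For $n\ge3$, Cases 1 and 3 of Section 3.4 use the stated number of batches. Conversely, suppose that $\mathcal E_k(N)=O(\mathcal E_\infty(N))$. Lemma 7 and Theorem 1(i) give $N^{\gamma_\infty-\gamma_k}=O(\log^3N)$. By (1), $(n-1)^{-k}\log N=O(\log\log N)$, which proves the claim. ∎

## 5 Conclusions

Under a cell-counting assumption on a discontinuity surface, we have determined the optimal order of the mean squared error for every fixed number of batches and for fully sequential sampling. An unbiased stratified estimator attains it without knowing any stratum variance. For piecewise constant models in three or more dimensions, one pilot batch already improves on the bound of [11].

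The method needs an upper bound on $L$, and its constants grow with the dimension. The lower bounds use sets with many small components, so they do not exclude faster rates for a single smooth interface. A logarithmic gap remains for planar discontinuities of dimension $d>1$ when $\gamma_k=2$. We have not tested the method numerically.

## References

[1] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, 4:3–18, 1959. English translation: *J. Complexity*, 31:502–516, 2015.

[2] L. Bernard, A. Cohen, A. Guyader, and F. Malrieu. Recursive estimation of a failure probability for a Lipschitz function. arXiv:2107.13369, 2021.

[3] A. Carpentier and R. Munos. Adaptive stratified sampling for Monte-Carlo integration of differentiable functions. arXiv:1210.5345, 2012.

[4] R. Castro, R. Willett, and R. Nowak. Faster rates in regression via active learning. In *Advances in Neural Information Processing Systems 18*, 2005.

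[5] N. Chopin, H. Wang, and M. Gerber. Adaptive stratified Monte Carlo using decision trees. arXiv:2501.04842, 2025.

[6] A. Cornelissen, S. Apers, and S. Gribling. How to compute the volume in low dimension? arXiv:2503.02207, 2025.

[7] S. Haber. A modified Monte-Carlo quadrature. *Math. Comp.*, 20:361–368, 1966.

[8] Z. He and A. B. Owen. Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. B*, 78:917–931, 2016.

[9] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. System Sci.*, 57:37–49, 1998.

[10] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 44:660–681, 2016.

[11] P. Pettersson and S. Krumscheid. Adaptive stratified sampling for non-smooth problems. arXiv:2107.01355, 2021.

[12] L. Plaskota and G. W. Wasilkowski. Adaption allows efficient integration of functions with unknown singularities. *Numer. Math.*, 102:123–144, 2005.
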